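# The Price of Conjugacy in Heavy-tailed Process Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process regression (GPR) has closed-form inference but is not robust. The model with independent $t$ errors is robust but has no closed form. We determine how far the second model is from having one. Let $\sigma_i^2$ be the GPR variance of the regression function at the $i$th design point given the earlier responses, and let $S_n=\sum_{i\le n}\sigma_i^4$. For every bounded kernel, design and sample size, the Bhattacharyya distance from the $t$ model to the class of exactly conjugate models is of order $S_n$. A Kalman-type recursion with redescending influence attains the upper bound. The lower bound holds against every prior and every log-concave likelihood, even one chosen adaptively. If $S_\infty<\infty$, a finite mixture of conjugate models reproduces the $t$ model to any prescribed accuracy in total variation, at all sample sizes at once. Otherwise every such mixture is singular to it. For Matérn kernels with $p$ covariates and quasi-uniform designs, the threshold is smoothness $p/2$. We also give a closed-form predictor that is information consistent under $t$ errors with any degrees of freedom.

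## 1. Introduction

Suppose that responses follow the regression model

$$
y_i=f(x_i)+\epsilon_i,\qquad i=1,2,\dots, \tag{1}
$$

where $f\sim GP(m_0,k)$ is a Gaussian process (GP) on a set $\mathcal X$, and the errors are i.i.d. and independent of $f$. With normal errors this is the GPR model, whose posterior, predictive and marginal distributions have closed forms (Rasmussen and Williams, 2006). Its posterior mean is the best linear unbiased predictor (BLUP), so one outlier can move it arbitrarily far. The standard remedy is to give the errors a Student $t$ distribution (O'Hagan, 1979). We call (1) with such errors the $t$ model. Its posterior has to be simulated or approximated (Jylänki *et al.*, 2011).

Several proposals aim to keep both heavy tails and closed forms. Shah *et al.* (2014) used a Student $t$-process. Wang *et al.* (2015) introduced the extended $t$-process regression (eTPR) model, in which signal and errors share one random scale. Given that scale, however, the errors are normal, and for fixed parameters the predictor is still the BLUP. Breusch *et al.* (1997) made the corresponding point for linear regression.

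Other methods keep a Gaussian update without deriving it from a likelihood. They include score-driven filters (Masreliez, 1975; Hansen and Tong, 2026) and generalized Bayes methods (Altamirano *et al.*, 2024; Duran-Martin *et al.*, 2024). Such updates need not be posteriors of any joint model (McAlinn and Takanashi, 2026). Liu *et al.* (2026) instead update predictive moments recursively. These works leave open how close a genuine model with closed forms can be to the $t$ model.

In this paper we answer that question, up to constants, for conjugate models. The answer is the sum $S_n$ of the *squared* GPR variances. By comparison, the information in the data about $f$ under GPR is of the order of the sum of the variances themselves. No stationarity, smoothness or regularity of the design is assumed. It follows that the $t$ model is either a total variation limit of finite mixtures of conjugate models or singular to all of them, according as $S_\infty$ is finite or infinite.

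The closest theory known to us is that of asymptotic equivalence. Grama and Nussbaum (2002) showed that non-Gaussian regression on a regular one-dimensional design is equivalent to Gaussian regression over Hölder classes of smoothness above $1/2$. Brown and Zhang (1998) showed that related equivalences fail at $1/2$. Those results compare experiments asymptotically, after a randomization of the data. Ours compare joint laws of $f$ and the observed responses for each $n$, and the converse holds against a whole class of models.

Section 2 constructs a conjugate likelihood that agrees with the $t$ likelihood to first order. Section 3 states the main results and treats information consistency. Section 4 works out standard kernels, and Section 5 concludes. Proofs are collected in the Appendix.

## 2. Conjugate $t$-likelihood

Let $g$ be the error density and $\psi=-g'/g$ its score. We assume throughout:

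**(G)** The density $g$ is positive and twice continuously differentiable, $\psi(e)\to0$ as $|e|\to\infty$, and $\psi'$ is bounded and nonzero almost everywhere.

The $t$ density with any $\nu>0$ degrees of freedom satisfies (G), with $\psi(e)=(\nu+1)e/(\nu+e^2)$. We keep the name "$t$ model" for every $g$ satisfying (G). Write $J=\int\psi^2g$ for the Fisher information.

As motivation, let $z$ be a guess for $f(x)$, and put $e=y-z$ and $\delta=f(x)-z$. The density of $e$ is $g(e-\delta)$. A GP prior gives a GP posterior when the log-likelihood is a concave quadratic in $\delta$. This suggests replacing $g(e-\delta)$ by

$$
q_\delta(e)=g(e)\exp\{\delta\psi(e)-\tfrac12\delta^2a(e)\} \tag{2}
$$

for some weight function $a$. To be a likelihood, (2) must integrate to one for every $\delta$.

The two familiar weights fail this test. The Laplace weight $a=\psi'$ is negative on an interval, so the integral is unbounded in $\delta$. For the reweighted least squares weight $a(e)=(\nu+1)/(\nu+e^2)$, the average of the integral over $\delta\sim N(0,V)$ is at most $\exp\{(\nu+1)/2\}\int(1+Va)^{-1/2}g$, which tends to zero as $V\to\infty$. A valid weight nevertheless exists.

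Denote the Kullback–Leibler divergence by $D[P,Q]=\int\log(dP/dQ)\,dP$.

**Proposition 1.** *There is a bounded measurable function $a\ge0$, depending only on $g$, with the following properties.*

*(i) For every real $\delta$, $q_\delta$ is a probability density.*

*(ii) $\int ag=J$ and $\int a\psi g=\frac13\int\psi^3g$.*

*(iii) With $A=(\|\psi'\|_\infty+\|a\|_\infty)/2$, both $D[q_\delta,g(\cdot-\delta)]$ and $D[g(\cdot-\delta),q_\delta]$ are at most $\min(A^2\delta^4/2,\,A\delta^2)$.*

The weight is the time taken by Root's (1969) embedding of the score in Brownian motion, and (i) is Wald's identity. It is determined by a one-dimensional obstacle problem (Gassiat *et al.*, 2015), which needs to be solved only once for each $g$.

The ingredients have precedents. Bar-Lev *et al.* (1994) studied which sampling models admit a given conjugate family. Grama and Neumann (2006) used Skorokhod embedding to couple scores. Ankirchner *et al.* (2015) studied embeddings in bounded time, and Kleptsyn and Kurtzmann (2015) used stopping times that are functions of the stopped position.

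## 3. Conjugate process regression models

Fix any design $x_1,x_2,\dots$, with repetitions allowed, such that $k(x_i,x_i)\le\kappa$ for all $i$. Write $\mathbf y_n=(y_1,\dots,y_n)^T$, $\mathbf K_n=(k(x_i,x_j))_{i,j\le n}$ and $\mathbf k_i=(k(x_j,x_i))_{j<i}$. Put $\phi=1/J$ and

$$
\sigma_i^2=k(x_i,x_i)-\mathbf k_i^T(\mathbf K_{i-1}+\phi\mathbf I)^{-1}\mathbf k_i,\qquad S_n=\sum_{i=1}^n\sigma_i^4 . \tag{3}
$$

The corresponding BLUP weights are $(\lambda_{ij})_{j<i}=(\mathbf K_{i-1}+\phi\mathbf I)^{-1}\mathbf k_i$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $g$ and $\kappa$.

A *model* consists of a prior for $f$ and jointly measurable densities $q_i(y\mid t,\mathbf y_{i-1})$. Given $f$ and $\mathbf y_{i-1}$, the response $y_i$ has this density with $t=f(x_i)$. The likelihood may therefore depend on earlier responses in any way.

A model is *log-concave* if each $q_i$ is log-concave in $t$; its prior is arbitrary. It is *conjugate* if the prior is a GP and each $\log q_i$ is a concave polynomial in $t$ of degree at most two.

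We identify a model with the joint law $Q$ of $(f,y_1,y_2,\dots)$, and write $Q_n$ for the law of $(f,\mathbf y_n)$. The symbols $P$ and $P_n$ are reserved for the $t$ model.

### 3.1. Predictive distribution and robust properties

Choose centres $z_i$, each a function of $\mathbf y_{i-1}$. Keep the prior $GP(m_0,k)$ and set

$$
q_i(y\mid t,\mathbf y_{i-1})=q_{t-z_i}(y-z_i). \tag{4}
$$

By Proposition 1 this is a conjugate model. Let $GP(m_i,k_i)$ be its posterior given $\mathbf y_i$, with $k_0=k$, and define

$$
e_i=y_i-z_i,\qquad a_i=a(e_i),\qquad v_i=k_{i-1}(x_i,x_i),\qquad w_i=\psi(e_i)-a_i\{m_{i-1}(x_i)-z_i\}.
$$

Completing the square in $f(x_i)$ gives

$$
m_i(u)=m_{i-1}(u)+\frac{w_i\,k_{i-1}(u,x_i)}{1+a_iv_i},\qquad
k_i(u,u')=k_{i-1}(u,u')-\frac{a_i\,k_{i-1}(u,x_i)k_{i-1}(x_i,u')}{1+a_iv_i}, \tag{5}
$$

and the predictive density

$$
q(y_i\mid\mathbf y_{i-1})=\frac{q_{m_{i-1}(x_i)-z_i}(e_i)}{(1+a_iv_i)^{1/2}}\exp\left\{\frac{v_iw_i^2}{2(1+a_iv_i)}\right\}. \tag{6}
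$$

The marginal likelihood $q(\mathbf y_n)$, from which kernel parameters can be estimated, is the product of the terms (6). Given $a$ and the centres, the computation takes $O(n^3)$ operations, as for GPR.

We call the model *self-centred* when $z_i=m_{i-1}(x_i)$. Then $w_i=\psi(e_i)$. The change in the posterior mean at step $i$ is thus bounded in $y_i$, and it tends to zero as $|y_i|\to\infty$.

### 3.2. Distance from the $t$ model

Define the Bhattacharyya distance by $B[P,Q]=-2\log\int\sqrt{dP\,dQ}$. By Jensen's inequality it is at most each of $D[P,Q]$ and $D[Q,P]$.

**Theorem 1.** *The following hold for every $n$.*

*(i) Every log-concave model $Q$ satisfies $B[P_n,Q_n]\ge cS_n$.*

*(ii) The self-centred model (4) satisfies $D[Q_n,P_n]\le CS_n$.*

*In particular,*

$$
cS_n\le\inf_{Q\ \text{log-concave}}B[P_n,Q_n]\le\inf_{Q\ \text{conjugate}}D[Q_n,P_n]\le CS_n .
$$

Thus no choice of prior, and no adaptive use of Huber, Laplace or other log-concave likelihoods, improves on the recursion (5) by more than a constant factor in these distances.

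The lower bound rests on two facts. A heavy-tailed density is strictly log-convex somewhere, so a log-concave family cannot match it closely at three nearby locations. Also, the earlier responses cannot locate $f(x_i)$ more precisely than order $\sigma_i$. We show that the second fact survives an exponential tilt towards the functions on which the competing model has done well. This allows the losses at successive steps to be added.

### 3.3. Mixtures of conjugate models

With Student errors, the $t$ model is a mixture of GPR models over $n$ latent scales, while the eTPR model uses a single scale. We now ask whether a latent index with finitely many values can serve for all $n$.

For a mixture $Q=\sum_{j\le N}\pi_jQ^j$ of conjugate models, the posterior is a mixture of $N$ GPs. Its weights are proportional to $\pi_j$ times the marginal likelihoods. Write $\|P-Q\|=\sup_E|P(E)-Q(E)|$.

**Theorem 2.**

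*(i) Suppose $S_\infty<\infty$. Then the self-centred model is absolutely continuous with respect to $P$. For each $\eta>0$ there is a finite mixture $Q$ of self-centred models, each with its own GP prior, such that $\|P-Q\|\le\eta$ and*

$$
P\Big\{\sup_n\big\|P(\cdot\mid\mathbf y_n)-Q(\cdot\mid\mathbf y_n)\big\|>\sqrt\eta\Big\}\le2\sqrt\eta . \tag{7}
$$

*The conditional laws in (7) are those of the whole function $f$ and all future responses.*

*(ii) Suppose $S_\infty=\infty$. Then every finite or countable mixture of log-concave models is singular to $P$.*

*(iii) If a mixture $Q$ of $N$ log-concave models satisfies $\|P_n-Q_n\|\le1/2$, then $N\ge\frac14\exp(cS_n)$.*

In case (i), the exact $t$ posterior can therefore be approximated in total variation by a number of recursions (5) that does not grow with $n$.

### 3.4. Information consistency

We next bound the divergence in the other direction, with the data drawn from the $t$ model and a single conjugate model used for prediction. In this subsection $g$ is symmetric and $m_0=0$.

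The centres come from a BLUP applied to pseudo-responses, formed with the sine score of Andrews (1974). Let $\chi$ be the characteristic function of $g$. Choose $T_0\ge1$ such that $\chi\ge1/2$ on $[0,1/T_0]$, and put

$$
M=1+\sqrt{1+\kappa/\phi},\qquad T_i^2=T_0^2+8\kappa\log i,\qquad L_i=2MT_i .
$$

Define recursively

$$
z_i=\text{the point of }[-T_i,T_i]\text{ nearest to }\sum_{j<i}\lambda_{ij}\tilde y_j,\qquad
\tilde y_i=z_i+\frac{L_i\sin\{(y_i-z_i)/L_i\}}{\chi(1/L_i)} . \tag{8}
$$

Let $S_n^*=1+\sum_{i\le n}\sigma_i^4\log^2(i+1)$. Let $\|\cdot\|_k$ be the norm of the reproducing kernel Hilbert space (RKHS) of $k$.

**Theorem 3.** *Let $Q$ be the conjugate model (4) with the centres (8).*

*(i) We have $cS_n\le D[P_n,Q_n]\le CS_n^*$. If $g$ has a finite fourth moment, the centres $z_i=\sum_{j<i}\lambda_{ij}y_j$ give $D[P_n,Q_n]\le CS_n$ instead.*

*(ii) Let $f_0$ belong to the RKHS, and put $p(\mathbf y_n\mid f_0)=\prod_{i\le n}g(y_i-f_0(x_i))$. Then*

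$$
D[p(\mathbf y_n\mid f_0),q(\mathbf y_n)]\le\tfrac12\|f_0\|_k^2+\tfrac12\log|\mathbf I+J\mathbf K_n|+C'S_n^*, \tag{9}
$$

*where $C'$ depends only on $g$, $\kappa$ and $\|f_0\|_k$.*

By the chain rule, $D[P_n,Q_n]$ is the sum of two nonnegative terms. One is the expected cumulative log-loss of (6) in excess of that of the exact $t$ predictor. The other is the expected divergence between the two posteriors of $f$. Both stay bounded when $S_\infty^*<\infty$.

The first two terms of (9) are the bound of Seeger *et al.* (2008) for GPR with normal errors of variance $1/J$. Wang *et al.* (2015) gave an analogue for errors that share one scale. Part (ii) covers independent heavy-tailed errors, including Cauchy errors. Since

$$
\log|\mathbf I+J\mathbf K_n|=\sum_{i\le n}\log(1+J\sigma_i^2),
$$

the remainder in (9) is of smaller order whenever $\sigma_i\log i\to0$ and $\sum\sigma_i^2=\infty$. The right side of (9) is then $o(n)$, which is information consistency.

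## 4. Examples

Take $\mathcal X=[0,1]^p$. Call the design *quasi-uniform* if the fill distance and the smallest pairwise distance of $x_1,\dots,x_n$ are both of order $n^{-1/p}$. The Matérn kernel of smoothness $\alpha>0$ has spectral density of order $(1+|\omega|^2)^{-\alpha-p/2}$. In this section constants may also depend on the kernel and the design.

**Proposition 2.** *Let the design be quasi-uniform.*

*(i) For the Matérn kernel, $\sigma_i^2\asymp i^{-2\alpha/(2\alpha+p)}$.*

*(ii) For the sum of a squared exponential and a linear kernel, $\sigma_i^2=O(i^{-1+\eta})$ for every $\eta>0$.*

Table 1 follows from Theorems 1 and 2.

*Table 1. The $t$ model with a Matérn kernel.*

| Smoothness | Distance $B$ to the conjugate models | Components needed for total variation error $1/2$ |
|---|---|---|
| $\alpha>p/2$ | bounded | bounded |
| $\alpha=p/2$ | $\asymp\log n$ | at least $n^c/4$ |
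| $\alpha<p/2$ | $\asymp n^{(p-2\alpha)/(p+2\alpha)}$ | at least $\exp\{c\,n^{(p-2\alpha)/(p+2\alpha)}\}/4$ |

The Ornstein–Uhlenbeck process on an interval lies exactly on the boundary. For every $\alpha>0$, the log-determinant in (9) is of order $n^{p/(2\alpha+p)}$ and dominates $S_n^*$.

The kernel in (ii) is the one used by Wang *et al.* (2015). It has $S_\infty^*<\infty$ in every dimension. For this kernel and Student errors, one closed-form model predicts the entire infinite sequence with only finite expected excess loss over exact Bayesian inference.

## 5. Concluding remarks

The cost of replacing independent heavy-tailed errors by an exactly conjugate likelihood is of order $\sum\sigma_i^4$. This quantity can be computed from the kernel and design before any response is seen. Its convergence decides whether finitely many closed-form recursions can reproduce the $t$ model.

The results have some limits. The constants depend on $\kappa$ and have not been optimized, and the mixture in Theorem 2 may be large when the signal is strong. The model (4) depends on the order of the observations. The lower bounds concern joint laws, so they do not exclude a good Gaussian approximation to a single posterior. Finally, we do not know whether the logarithms in Theorem 3 can be removed for errors without a fourth moment.

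## Appendix

We use Root's theorem in the following form (Root, 1969; Gassiat *et al.*, 2015, Theorem 2 and Corollary 1). Let $\mu$ be a law with mean zero and finite variance, and let $W$ be a standard Brownian motion. There is a lower semicontinuous $r:\mathbb R\to[0,\infty]$ such that

$$
\tau=\inf\{t>0:t\ge r(W_t)\}
$$

is finite, $W_\tau\sim\mu$, and $(W_{t\wedge\tau})$ is uniformly integrable.

For a subset of the line, $|\cdot|$ denotes Lebesgue measure.

**Proof of Proposition 1.** Let $\mu$ be the law of $\psi(\epsilon)$ with $\epsilon\sim g$. Its mean is $-\int g'=0$. It has no atoms, because $\psi'$ vanishes almost everywhere on each level set of $\psi$.

Since $\psi$ takes both signs and vanishes at infinity, its range is a compact interval $I$, and $\psi(E)=I$ for some compact interval $E$. For Borel $O\subset I$, the Lipschitz property gives $|O|\le\|\psi'\|_\infty|E\cap\psi^{-1}(O)|$. Hence

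$$
\mu(O)\ge b|O|,\qquad b=\min_Eg\,/\,\|\psi'\|_\infty>0 .
$$

Apply Root's theorem to $\mu$. By uniform integrability, $W$ stays in $I$ up to time $\tau$.

We first show that $\tau=r(W_\tau)$ almost surely. Lower semicontinuity gives $\tau\ge r(W_\tau)$. Suppose $r(W_\tau)<s<\tau$ for a rational $s$. During $[s,\tau)$ the path stays in the open set $\{r>s\}$, and at time $\tau$ it lies outside. So $W_\tau$ is an endpoint of a component of that set. There are countably many such endpoints as $s$ varies, and $\mu$ has no atoms. This proves the claim.

Next put $O_s=I\cap\{r>s\}$. Then

$$
b|O_s|\le\mu(O_s)=\Pr(\tau>s)\le\Pr(W_s\in O_s)\le|O_s|/\sqrt{2\pi s}.
$$

For $s>s^*=1/(2\pi b^2)$ this forces $|O_s|=0$, and hence $\Pr(\tau>s)=0$.

Set $a(e)=\min\{r(\psi(e)),s^*\}$. Then $(a(\epsilon),\psi(\epsilon))$ has the law of $(\tau,W_\tau)$, and $\tau$ is bounded. Optional stopping for the martingales $\exp(\delta W_t-\delta^2t/2)$, $W_t^2-t$ and $W_t^3-3tW_t$ gives (i) and (ii).

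By Taylor's theorem, $|\log\{q_\delta(e)/g(e-\delta)\}|\le A\delta^2$ for all $e$. Suppose two densities $p_1,p_2$ have log-ratio $l=\log(p_1/p_2)$ with $|l|\le\eta$. Then $D[p_1,p_2]\le\eta$, and Hoeffding's lemma gives

$$
0=\log E_{p_1}\exp(-l)\le-D[p_1,p_2]+\eta^2/2 .
$$

This proves (iii). ♯

**Lemma 1.** *(i) Multiply the GP prior by $\prod_{j<i}\exp\{b_jf(x_j)-a_jf(x_j)^2/2\}$, where $a_j\ge0$, and normalize. The variance of $f(x_i)$ is then*

$$
\min_\lambda\Big\{\Big\|k(\cdot,x_i)-\sum_{j<i}\lambda_jk(\cdot,x_j)\Big\|_k^2+\sum_{j<i}\lambda_j^2/a_j\Big\}, \tag{10}
$$

*with $0/0=0$. When every $a_j=1/\phi$, the minimum is $\sigma_i^2$ and is attained at $\lambda_j=\lambda_{ij}$.*

*(ii) The strictly lower triangular matrix $\boldsymbol\Gamma=(\lambda_{ij})_{i,j\le n}$ has operator norm at most $M$.*

*(iii) Let $N$ be a finite sum of martingale differences in a Hilbert space, with norms at most deterministic numbers $\gamma_j$. Then $E\|N\|^4\le5(\sum\gamma_j^2)^2$.*

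**Proof.** Part (i) says that the Gaussian conditional variance is the mean squared error of the BLUP, here with error variances $1/a_j$.

For (ii), the GPR innovations are uncorrelated, so

$$
(\mathbf I-\boldsymbol\Gamma)(\mathbf K_n+\phi\mathbf I)(\mathbf I-\boldsymbol\Gamma)^T=\mathrm{diag}(\phi+\sigma_i^2).
$$

Hence $\phi\|\mathbf I-\boldsymbol\Gamma\|^2\le\phi+\kappa$.

For (iii), let $N_j$ be the partial sums. Expanding $\|N_j\|^4$ and using the martingale property gives

$$
E\|N_j\|^4\le E\|N_{j-1}\|^4+10\gamma_j^2\sum_{l<j}\gamma_l^2+2\gamma_j^4 .
$$

Now sum over $j$. ♯

**Lemma 2.** *There are $\ell_0,c_0\in(0,1]$, depending only on $g$, with the following property. Let $q(y\mid t)$ be a density in $y$ that is log-concave in $t$, and put*

$$
H(t)=\int\big\{\sqrt{q(y\mid t)}-\sqrt{g(y-t)}\big\}^2dy .
$$

*If $t_1<t_2<t_3$, both gaps are at least $s>0$, and $t_3-t_1\le4\ell_0$, then $\max_jH(t_j)\ge c_0s^4$.*

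**Proof.** The function $\psi$ is not constant and vanishes at both infinities, so $\psi'$ is negative somewhere. Choose $e_0$, $\gamma>0$ and $\ell_0\le1$ such that $\psi'\le-\gamma$ on $E_0=[e_0-5\ell_0,e_0+5\ell_0]$.

Fix $y$ with $|y-t_2-e_0|\le\ell_0$. On $[t_1,t_3]$ the function $t\mapsto\log g(y-t)$ has second derivative at least $\gamma$. Write $t_2=\vartheta t_1+(1-\vartheta)t_3$ and $l_j=\log\{q(y\mid t_j)/g(y-t_j)\}$. If all $l_j$ are finite, log-concavity of $q$ gives

$$
l_2-\vartheta l_1-(1-\vartheta)l_3\ge\tfrac12\gamma(t_2-t_1)(t_3-t_2)\ge\tfrac12\gamma s^2 .
$$

So $\max_j|l_j|\ge\gamma s^2/4$, and this also holds if some $l_j=-\infty$. Therefore

$$
\sum_{j=1}^3\big\{\sqrt{q(y\mid t_j)}-\sqrt{g(y-t_j)}\big\}^2\ge\{1-\exp(-\gamma s^2/8)\}^2\min_{E_0}g .
$$

Integrate over these $y$, and use $s\le2\ell_0$. ♯

**Lemma 3.** *Let $0<\phi'\le\phi$. Let $U_j$, $j<i$, be real functions, bounded below, such that $U_j(t)-t^2/(2\phi')$ is concave. Let $\tilde P$ be the GP prior multiplied by $\exp\{-\sum_{j<i}U_j(f(x_j))\}$ and normalized. If $0<\ell\le\sigma_i\sqrt{\phi'/\phi}$, then for every Borel set $O$,*

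$$
\tilde P\{f(x_i)\in O\}\le\ell^{-1}\sup_t\big|O\cap[t-\ell,t+\ell]\big| .
$$

**Proof.** Let $F=(f(x_1),\dots,f(x_i))$. Let $G$ be the normal law obtained by multiplying the prior of $F$ by $\exp\{-\sum_{j<i}F_j^2/(2\phi')\}$ and normalizing. By (10), the variance $v$ of $F_i$ under $G$ satisfies $v\ge\sigma_i^2\phi'/\phi\ge\ell^2$.

Under $\tilde P$, the density of $F$ with respect to $G$ is $\exp V(F)$ for a convex function $V$. Under $G$, write $F=F_iu+Z$, where $u$ is a fixed vector and $Z$ is independent of $F_i$. The $\tilde P$-density $\rho(t)$ of $F_i$ is then a normal density of variance $v$ multiplied by $E_G\exp V(tu+Z)$. This factor is log-convex in $t$, by Hölder's inequality. Hence

$$
\rho(t+s)\rho(t-s)\ge\rho(t)^2\exp(-s^2/v).
$$

For $0\le s\le\ell$ it follows that $\rho(t+s)+\rho(t-s)\ge2\exp(-1/2)\rho(t)\ge\rho(t)$. Integrating in $s$ gives $\rho(t)\le\ell^{-1}\int_{t-\ell}^{t+\ell}\rho$. Integrate over $t\in O$ and apply Fubini's theorem. ♯

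**Proof of Theorem 1(i).** Let $H_i(t)$ be the function of Lemma 2 for $q_i(\cdot\mid t,\mathbf y_{i-1})$, and put $\mathcal H=\sum_{i\le n}H_i(f(x_i))$.

*Step 1: reduction to $\mathcal H$.* This is a standard Hellinger process argument (see Jacod and Shiryaev, 2003). Let $\Lambda_0(f)$ be the density, with respect to the GP prior, of the absolutely continuous part of the prior of $Q$. Put

$$
\Lambda=\Lambda_0(f)\prod_{i\le n}\frac{q_i(y_i\mid f(x_i),\mathbf y_{i-1})}{g(y_i-f(x_i))}.
$$

Then $\int\sqrt{dP_n\,dQ_n}=E_P\sqrt\Lambda$ and $E_P\Lambda\le1$. Given $f$ and $\mathbf y_{i-1}$, the square root of the $i$th ratio has mean $1-H_i(f(x_i))/2$. Successive conditioning gives $E_P\{\sqrt\Lambda\exp(\mathcal H/2)\}\le1$. By Hölder's inequality,

$$
E_P\sqrt\Lambda\le\big[E_P\{\sqrt\Lambda\exp(\mathcal H/2)\}\big]^{1/2}\,[E_P\Lambda]^{1/4}\,[E_P\exp(-\mathcal H)]^{1/4}\le[E_P\exp(-\mathcal H)]^{1/4}. \tag{11}
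$$

*Step 2: smoothing.* Define

$$
h_i(t)=\inf_u\{H_i(u)+(t-u)^2\}.
$$

This function depends on the data only through $\mathbf y_{i-1}$, and it is universally measurable in $(t,\mathbf y_{i-1})$. We have $0\le h_i\le H_i$. Moreover $h_i(t)-t^2$ is concave, being an infimum of affine functions.

Put $1/\phi'=\|\psi'\|_\infty+2+J$ and

$$
\ell_i=\sigma_i\min\big(\sqrt{\phi'/\phi},\ \ell_0/\sqrt\kappa\big),\qquad s_i=\ell_i/16,\qquad\theta_i=c_0s_i^4 .
$$

Then $\ell_i\le\ell_0$ and $\sqrt{\theta_i}\le s_i\le1$. Suppose $\sigma_i>0$, and let $O_i=\{h_i<\theta_i\}$. Each point of $O_i$ lies within $s_i$ of the set $\{H_i<\theta_i\}$.

By Lemma 2, no interval of length $2\ell_i+2s_i$ contains three points of $\{H_i<\theta_i\}$ with gaps at least $s_i$. Within such an interval, that set is therefore covered by two intervals of length $2s_i$. Consequently

$$
\sup_t\big|O_i\cap[t-\ell_i,t+\ell_i]\big|\le8s_i=\ell_i/2 . \tag{12}
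$$

*Step 3: tilting.* Condition on $\mathbf y_{i-1}$, which fixes $h_1,\dots,h_i$. Tilt the conditional law of $f$ under $P$ by $\exp\{-\sum_{j<i}h_j(f(x_j))\}$. The result is a law $\tilde P$ as in Lemma 3, with

$$
U_j(t)=-\log g(y_j-t)+h_j(t).
$$

These functions are bounded below because $g$ is bounded, and $U_j(t)-t^2/(2\phi')$ is concave by the choice of $\phi'$. Lemma 3 and (12) give $\tilde P\{f(x_i)\in O_i\}\le1/2$. Since $\theta_i\le1$,

$$
E_{\tilde P}\exp\{-h_i(f(x_i))\}\le\tfrac12\{1+\exp(-\theta_i)\}\le\exp(-\theta_i/4).
$$

This bound is trivial if $\sigma_i=0$. Removing the normalization and averaging over $\mathbf y_{i-1}$, we obtain

$$
E_P\exp\Big\{-\sum_{j\le i}h_j(f(x_j))\Big\}\le\exp(-\theta_i/4)\,E_P\exp\Big\{-\sum_{j<i}h_j(f(x_j))\Big\}.
$$

By induction and $h_i\le H_i$, we have $E_P\exp(-\mathcal H)\le\exp(-\sum_{i\le n}\theta_i/4)$. With (11) this gives $B[P_n,Q_n]\ge\sum_{i\le n}\theta_i/8=cS_n$. ♯

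**Proof of Theorem 1(ii).** Put $\delta_i=f(x_i)-z_i$. Under the self-centred model, $\delta_i\mid\mathbf y_{i-1}\sim N(0,v_i)$ exactly. The chain rule and Proposition 1(iii) give

$$
D[Q_n,P_n]\le\tfrac12A^2\sum_{i\le n}E_Q\delta_i^4=\tfrac32A^2\sum_{i\le n}E_Qv_i^2 .
$$

It remains to prove that $E_Qv_i^2\le C\sigma_i^4$.

Let $\xi_j$ be the indicator of $\{a_j\ge J/2\}$, and let $\omega_j=Q(\xi_j=1\mid\mathbf y_{j-1})$. By (6), the bound $v_j\le\kappa$ and Proposition 1(ii),

$$
\omega_j\ge\omega:=(1+\kappa\|a\|_\infty)^{-1/2}\int_{\{a\ge J/2\}}g>0 .
$$

Insert $\lambda_j=\lambda_{ij}\xi_j/\omega_j$ in (10). Since $\sum_j\lambda_{ij}^2\le J\sigma_i^2$, we get

$$
v_i\le2\sigma_i^2+2\|N\|_k^2+2\sigma_i^2/\omega^2,\qquad N=\sum_{j<i}\lambda_{ij}(\xi_j/\omega_j-1)\,k(\cdot,x_j).
$$

The terms of $N$ are martingale differences under $Q$, with norms at most $|\lambda_{ij}|\sqrt\kappa/\omega$. Lemma 1(iii) gives $E_Q\|N\|_k^4\le C\sigma_i^4$, as required. ♯

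**Proof of Theorem 2.** The affinity $\int\sqrt{dP\,dQ}$ cannot decrease under marginalization. For a log-concave model it is therefore at most $\exp(-cS_n/2)$ for every $n$. If $S_\infty=\infty$, the model is singular to $P$, and so is any countable mixture of such models. This proves (ii).

Part (iii) follows from

$$
\tfrac12\le\int\sqrt{dP_n\,dQ_n}\le\sum_{j\le N}\sqrt{\pi_j}\int\sqrt{dP_n\,dQ_n^j}\le\sqrt N\exp(-cS_n/2).
$$

For (i), let $C$ be the constant of Theorem 1(ii). The self-centred model has $D[Q,P]=\lim_nD[Q_n,P_n]\le CS_\infty$, so it is absolutely continuous with respect to $P$.

Given $\eta$, choose an integer $m$ and then $s\in(0,1)$ such that

$$
ms^2\kappa^2+\sum_{i>m}\sigma_i^4\le\eta^2/(2C).
$$

Let $Z=(Z_1,\dots,Z_d)$ be an orthonormal basis for the span of the variables $f(x_i)-m_0(x_i)$, $i\le m$. Then

$$
f=m_0+\sum_{l\le d}Z_lu_l+f^\perp,
$$

where the $u_l$ are fixed functions, and $f^\perp$ is a centred GP, independent of $Z$, that vanishes at $x_1,\dots,x_m$.

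We have $N(0,\mathbf I)=N(0,(1-s)\mathbf I)*N(0,s\mathbf I)$. Discretizing the first factor gives a finite mixture $\sum_j\pi_jN(\zeta_j,s\mathbf I)$ within $\eta/2$ of $N(0,\mathbf I)$ in total variation. Let $P^j$ be the $t$ model in which $Z\sim N(\zeta_j,s\mathbf I)$. Then $P^j\ll P$ and $\|P-\sum_j\pi_jP^j\|\le\eta/2$.

The prior of $P^j$ is a GP with kernel

$$
k'(x,x')=k(x,x')-(1-s)\sum_lu_l(x)u_l(x').
$$

Since $k-k'$ is positive semidefinite, (10) shows that the variances (3) for $k'$ are at most $\sigma_i^2$. For $i\le m$ they are also at most $k'(x_i,x_i)\le s\kappa$.

Let $Q^j$ be the self-centred model with this prior. Theorem 1(ii) gives $D[Q^j,P^j]\le\eta^2/2$, so $\|Q^j-P^j\|\le\eta/2$ by Pinsker's inequality. Thus $Q=\sum_j\pi_jQ^j$ satisfies $\|P-Q\|\le\eta$ and $Q\ll P$.

Finally let $\Delta=dQ/dP$ and $\Delta_n=E_P(\Delta\mid\mathbf y_n)$, which is positive by (6). Then

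$$
\big\|P(\cdot\mid\mathbf y_n)-Q(\cdot\mid\mathbf y_n)\big\|=\tfrac12E_P\big(|\Delta/\Delta_n-1|\,\big|\,\mathbf y_n\big)\le\tfrac12|1-\Delta_n|+\tfrac12E_P\big(|\Delta-1|\,\big|\,\mathbf y_n\big).
$$

The right side is at most $E_P(|\Delta-1|\mid\mathbf y_n)$, a nonnegative martingale with mean at most $2\eta$. Doob's maximal inequality gives (7). ♯

**Lemma 4.** *Fix a function $f$, let the responses follow (1) with symmetric $g$, and use the centres (8). Put $\delta_i=f(x_i)-z_i$ and*

$$
b_i=f(x_i)-\sum_{j<i}\lambda_{ij}f(x_j),\qquad o_i=|f(x_i)|\,1\{|f(x_i)|>T_i\}.
$$

*Then*

$$
\sum_{i\le n}E\min(\delta_i^4,\delta_i^2)\le C\sum_{i\le n}\big(b_i^4+T_i^4\sigma_i^4+o_i^2\big).
$$

**Proof.** By symmetry, $E(\tilde y_i\mid\mathbf y_{i-1})=z_i+L_i\sin(\delta_i/L_i)$. Hence $\tilde y_i=f(x_i)+\beta_i+\xi_i$, where the $\xi_i$ are martingale differences with $|\xi_i|\le3L_i$, and

$$
\beta_i=L_i\sin(\delta_i/L_i)-\delta_i,\qquad|\beta_i|\le\min\{2|\delta_i|,\ |\delta_i|^3/(6L_i^2)\}.
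$$

Put $d_i=b_i-\sum_{j<i}\lambda_{ij}\xi_j$ and $R_i=\sum_{j<i}\lambda_{ij}\beta_j$. The error of the centre before truncation is $d_i-R_i$. If $o_i=0$, truncation does not increase this error, so $|\delta_i|\le\min(2T_i,|d_i|+|R_i|)$. There are three cases.

- If $o_i=0$ and $|R_i|\ge|d_i|$, then $|\delta_i|\le2|R_i|$ and $|\beta_i|\le8T_i^2|R_i|/(6L_i^2)\le|R_i|/(2M)$.
- If $o_i=0$ and $|R_i|<|d_i|$, then $|\delta_i|\le2|d_i|$ and $|\beta_i|\le8T_id_i^2/(6L_i^2)\le d_i^2$.
- If $o_i>0$, then $|\delta_i|\le2o_i$ and $|\beta_i|\le4o_i$.

In every case,

$$
|\beta_i|\le|R_i|/(2M)+d_i^2+4o_i,\qquad\min(\delta_i^4,\delta_i^2)\le4R_i^2+16d_i^4+4o_i^2 . \tag{13}
$$

Lemma 1(ii) gives $\|R\|_2\le M\|\beta\|_2$ for the vectors indexed by $i\le n$. Substituting the first inequality of (13) and absorbing the term $\|R\|_2/2$, we find

$$
\|R\|_2\le2M\Big\{\Big(\sum_{i\le n}d_i^4\Big)^{1/2}+4\|o\|_2\Big\}.
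$$

Since $L_j\le L_i$ for $j<i$, Lemma 1(iii) gives $Ed_i^4\le C(b_i^4+T_i^4\sigma_i^4)$. The second inequality of (13) completes the proof. ♯

**Proof of Theorem 3.** (i) The lower bound follows from Theorem 1(i). For any centres, the chain rule and Proposition 1(iii) give

$$
D[P_n,Q_n]\le C\sum_{i\le n}E_P\min(\delta_i^4,\delta_i^2).
$$

Apply Lemma 4 conditionally on $f$. By (10), $b_i$ is centred normal with variance at most $\sigma_i^2$, so $Eb_i^4\le3\sigma_i^4$. The Cauchy–Schwarz inequality and the normal tail bound give

$$
Eo_i^2\le C\exp\{-T_i^2/(4\kappa)\}\le Ci^{-2}.
$$

Also $T_i^4\le C\log^2(i+1)$. These estimates yield the bound $CS_n^*$.

For the linear centres, $\delta_i=b_i-\sum_{j<i}\lambda_{ij}\epsilon_j$. A finite fourth moment then gives $E\delta_i^4\le C\sigma_i^4$.

(ii) For $f=f_0$, the reproducing property and (10) give $|b_i|\le\|f_0\|_k\sigma_i$ and $|f_0(x_i)|\le\sqrt\kappa\|f_0\|_k$. In particular, $o_i=0$ once $T_i\ge\sqrt\kappa\|f_0\|_k$. By Lemma 4,

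$$
\sum_{i\le n}E\min(\delta_i^4,\delta_i^2)\le C'S_n^* . \tag{14}
$$

Let $q(\mathbf y_n\mid f_0)$ be the product of the densities (4) at $f_0$. Proposition 1(iii) and (14) give

$$
D[p(\mathbf y_n\mid f_0),q(\mathbf y_n\mid f_0)]\le C'S_n^*. \tag{15}
$$

Under the prior, write $(f(x_i))_{i\le n}=\mathbf K_n^{1/2}Z$ with $Z$ standard normal. The values of $f_0$ correspond to a point $Z_0$ with $\|Z_0\|_2\le\|f_0\|_k$. For fixed data, the log-likelihood is quadratic in $Z$ with Hessian $-\mathbf K_n^{1/2}\mathbf A\mathbf K_n^{1/2}$, where $\mathbf A=\mathrm{diag}(a_i)$. Evaluate the Gaussian integral $q(\mathbf y_n)$, and bound the maximum of its integrand below by the value at $Z_0$. This gives

$$
\log\frac{q(\mathbf y_n\mid f_0)}{q(\mathbf y_n)}\le\tfrac12\|f_0\|_k^2+\tfrac12\log\big|\mathbf I+\mathbf K_n^{1/2}\mathbf A\mathbf K_n^{1/2}\big|. \tag{16}
$$

By concavity of the log-determinant,

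$$
\log\big|\mathbf I+\mathbf K_n^{1/2}\mathbf A\mathbf K_n^{1/2}\big|\le\log|\mathbf I+J\mathbf K_n|+\sum_{i\le n}(a_i-J)V_i, \tag{17}
$$

where $V_i=[\mathbf K_n(\mathbf I+J\mathbf K_n)^{-1}]_{ii}$. This is the GPR variance of $f(x_i)$ given all $n$ responses, so $0\le V_i\le\sigma_i^2$.

The function $\delta\mapsto\int a(e)g(e-\delta)\,de$ is bounded. It has a bounded second derivative, because $g''=(\psi^2-\psi')g$ is integrable. By Proposition 1(ii) and symmetry, its value at zero is $J$ and its derivative there is zero. Hence $E(a_i-J)\le CE\min(\delta_i^2,1)$.

The expectation of the last sum in (17) is therefore at most

$$
C\sum_{i\le n}\{\sigma_i^4+E\min(\delta_i^4,1)\}\le C'S_n^*,
$$

by (14). Take expectations in (16) and add (15) to obtain (9). ♯

**Proof of Proposition 2.** Constants here may depend on the kernel and design. Let $i$ be large, and put $b=i^{-1/(2\alpha+p)}$ and $N=ib^p=b^{-2\alpha}$. The box $E=\{x\in[0,1]^p:\|x-x_i\|_\infty\le b\}$ contains of order $N$ earlier design points. So does each sub-box with sides comparable to $b$.

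For any $u$ in the RKHS, (10) and the Cauchy–Schwarz inequality give

$$
u(x_i)^2\le\sigma_i^2\Big\{\|u\|_k^2+J\sum_{j<i}u(x_j)^2\Big\}.
$$

Take a smooth bump of height one and radius $b$ centred at $x_i$. The Matérn norm is bounded by a multiple of the Sobolev norm of order $\alpha+p/2$, so $\|u\|_k^2\le Cb^{-2\alpha}$. Thus $\sigma_i^2\ge c/N$.

For the upper bound, fix an integer $m>\max(\alpha,1)$, and let $\varpi$ be a polynomial of degree less than $m$. By Markov's inequality for polynomials, $|\varpi|\ge\frac12\max_E|\varpi|$ on a sub-box with sides comparable to $b$. Therefore

$$
\varpi(x_i)^2\le\frac CN\sum_{j<i,\ x_j\in E}\varpi(x_j)^2 .
$$

By duality there are weights $\lambda_j$, supported on these points, such that $\sum\lambda_j\varpi(x_j)=\varpi(x_i)$ for all such $\varpi$ and $\sum\lambda_j^2\le C/N$. Hence $\sum|\lambda_j|\le C$. Taylor's theorem gives

$$
\Big|1-\sum_j\lambda_j\exp\{\sqrt{-1}\,\omega^T(x_j-x_i)\}\Big|\le C\min\{1,(b|\omega|)^m\}.
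$$

The first term of (10) is then at most

$$
C\int\min\{1,(b|\omega|)^{2m}\}\,(1+|\omega|^2)^{-\alpha-p/2}\,d\omega\le Cb^{2\alpha}.
$$

So $\sigma_i^2\le C/N$, which proves (i).

The same weights reproduce linear functions exactly. The squared exponential spectral density is bounded by a multiple of the Matérn density for every $\alpha$. Taking $\alpha$ large proves (ii). ♯
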